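# Loop nests obtaining prescribed communication exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a loop nest has linear subscripts and its iterations can be reordered at will. Then its optimal communication cost with a fast memory of size $M$ is $\Theta(M^{1-s})$ words per iteration, where $s$ is the rational value of the Hölder-Brascamp-Lieb (HBL) linear program. We consider one-statement nests in which the updates to each entry of one array must keep their order. As the loop bounds tend to infinity, every such nest has optimal cost $M^{1-\sigma+o(1)}$ per iteration for some $\sigma\in[1,2]$. Our main result is that every polynomial-time computable real number in $[1,2]$, such as $\sqrt2$ or $\pi/2$, occurs as $\sigma$. This follows from a theorem of additive combinatorics: every polynomial-time computable $\alpha\ge1$ is the best exponent in a sum-difference inequality $|\psi(P)|\le\max_i|\phi_i(P)|^\alpha$ for some integer matrices $\psi,\phi_i$. The dimension and the number of maps depend on the prescribed number.

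## 1 Background: HBL Bounds and Ordered Loop Nests

Let $\phi_0,\dots,\phi_n$ be integer linear maps on $\mathbb Z^d$ with trivial common kernel, regarded as the subscripts of a loop nest. For $s_i\ge0$, the HBL inequality $|S|\le\prod|\phi_iS|^{s_i}$ holds for all finite nonempty $S$ exactly when $\operatorname{rank}H\le\sum s_i\operatorname{rank}\phi_iH$ for all subgroups $H$ [CDKSY15]. The least possible $\sum s_i$, written $s_{\rm HBL}$, is therefore the value of a rational linear program.

This gives a lower bound of order $M^{1-s_{\rm HBL}}$ words moved per iteration [CDKSY13], and Demmel and Rusciano [DR] attained that bound with parallelepipeds. Both works leave aside attainability under data dependencies. We admit one simple kind of dependency, which arises when a floating-point sum must be reproduced bit for bit.

**Definition 1 (Ordered Nest).** Let $\psi,\phi_1,\dots,\phi_n$ be integer linear maps on $\mathbb Z^d$ with trivial common kernel. Their *ordered nest* is the following program on distinct arrays:

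$$\text{for }x\in\{1,\dots,N\}^d\text{ in lexicographic order:}\quad Z[\psi x]\leftarrow f\big(Z[\psi x],A_1[\phi_1x],\dots,A_n[\phi_nx]\big).$$

A *legal schedule* executes each iteration once and preserves the order of iterations with the same $\psi x$. An iteration needs its $n+1$ entries in a fast memory of $M$ words. All arrays begin and end in slow memory.

Let $Q(N,M)$ be the least number of words moved by a legal schedule. The nest has *exponent* $\sigma$ if the lower and upper limits of $Q(N,M)/N^d$ as $N\to\infty$ are both $M^{1-\sigma+o(1)}$ as $M\to\infty$.

A real number is *polynomial-time computable* if a rational within $2^{-t}$ of it can be found in time polynomial in $t$. These numbers form a field containing the real algebraic numbers, $\pi$ and $e$ [Ko].

**Theorem 2 (Prescribed Exponent Theorem).**

1. Every ordered nest has an exponent. It lies in $[1,2]$ and is the supremum of a computable sequence of rationals.
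2. Every polynomial-time computable $\sigma\in[1,2]$ is the exponent of an ordered nest with $s_{\rm HBL}=2$.

In particular, no finite linear or semialgebraic program with rational data can take the place of the HBL program for all ordered nests. The theorem is not a full classification: we do not know whether every number allowed by part 1 occurs.

## 2 Background: Sum-Difference Exponents

**Definition 3.** For integer linear maps $\psi\ne0,\phi_1,\dots,\phi_n$ on $\mathbb Z^d$, the *sum-difference exponent* is the least $\alpha$, if there is one, such that

$$|\psi P|\le\max_i|\phi_iP|^\alpha\quad\text{for all finite nonempty }P\subset\mathbb Z^d.\tag{2.1}$$

We call $P$ a *transversal* if $\psi$ is injective on it. It suffices to test (2.1) on transversals.

Part 2 of Theorem 2 will be deduced from the following.

**Theorem 4.** Every polynomial-time computable real $\alpha\ge1$ is the sum-difference exponent of some finite family of integer linear maps.

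The closest earlier work is as follows.

- Inequality (2.1) with $d=2$ and rank one maps comes from work of Bourgain [Bou] and Katz and Tao [KT] on the Kakeya problem; see [GR]. For $\psi=x-y$ and the maps $x,y,x+y$, the exponent lies between $1.77898$ [Lem] and $11/6$ [KT], with recent numerical improvements such as [Far]. We know of no earlier family, in any dimension, whose exponent was proved irrational. Theorem 4 uses large $d$ and says nothing about $d=2$.
- Tao [Tao] studied planar exponents close to $2$ using the Balog-Szemerédi-Gowers theorem, and found $2-\alpha$ up to a constant factor for three maps. The paper [RC] treats boundedly many maps. Our Lemma 10 is a matrix version of Tao's first step.
- Encoding algebraic relations by rank or entropy conditions is an idea going back to von Staudt; see [KY]. Austin [Aus] and Grabowski [Gra] produced irrational kernel dimensions in group rings, the latter using Turing machines. Realization theorems of a similar shape are known for Dehn functions [SBR] and subshift entropies [HM].
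- Lower bounds that exploit dependencies in particular programs appear in [OLPSR, EILR]. Irrational communication exponents are familiar for Strassen-like recursions [BDHS], which lie outside Definition 1.

The difficulty specific to (2.1) is that relations cannot be imposed on $P$. They can only be penalized, and the penalty is linear in the size of the violation. To obtain an exact exponent we must bound the total error of infinitely many computations by one fixed multiple of that size.

We use the following standard facts. Logarithms are natural unless marked otherwise, and for a finite set $X$ we write $sX$ for the $s$-fold sumset.

**(F1)** Let $P\subset(\mathbb Q^k)^d$ be finite, with the maps acting on vector-valued coordinates. A generic linear functional $\mathbb Q^k\to\mathbb Q$, suitably scaled, sends $P$ to a subset of $\mathbb Z^d$ with the same image sizes. Hence (2.1) holds for such $P$, and we may take Cartesian powers. In particular, a constant factor on the right of (2.1) can be removed (compare [GR]).

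**(F2)** Let $X,Y$ be subsets of an abelian group, each of size at most $M$. Suppose some set of at least $M^2/\kappa$ pairs in $X\times Y$ has at most $M$ sums. Then some $X'\subset X$ has $|X'|\ge M/\kappa'$ and $|3X'-2X'|\le\kappa'M$, where $\kappa'=(2\kappa)^{O(1)}$. This combines the Balog-Szemerédi-Gowers and Plünnecke-Ruzsa theorems [TV].

**(F3)** For finite nonempty sets in an abelian group, $X$ is covered by at most $|X+Y|/|Y|$ translates of $Y-Y$. This is Ruzsa's covering lemma [TV].

**(F4)** For $q\le m$, let $\pi_1,\dots,\pi_m$ project $\mathbb Z^m$ onto its *windows* of $q$ cyclically consecutive coordinates. Then $\sum_\zeta\prod_if_i(\pi_i\zeta)^{1/q}\le\prod_i(\sum f_i)^{1/q}$ for $f_i\ge0$. This is a case of Finner's inequality [Fin].

## 3 Attaining the Ordered Lower Bound by Combs

This section proves part 1 of Theorem 2 and reduces part 2 to Theorem 4. If $\psi$ is injective, each iteration loads its own entry of $Z$, so $\sigma=1$. Assume that $\psi$ is not injective.

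The nonzero elements of $\ker\psi$ with the most leading zeros form, together with $0$, a group of rank one. Let $v$ be its lexicographically positive generator. It is primitive, and some $\phi_iv$ is nonzero. Adding a multiple of $v$ to an element of $\ker\psi\setminus\mathbb Zv$ does not change that element's lexicographic sign.

**Definition 5 (Comb).** A *comb* is a set $S=P+\{0,\dots,r-1\}v$ with $P$ a transversal. For real $M\ge1$, let $F(M)$ be the largest size of a comb whose $n+1$ images all have size at most $M$.

Such a comb has $|P|,r\le M$, and a single point $P$ is allowed. Hence $\lfloor M\rfloor\le F(M)\le M^2$.

**Lemma 6 (Product Lemma).** There is a constant $C\ge2$ with $F(CMM')\ge F(M)F(M')$ for all $M,M'\ge1$.

*Proof.* Choose lattice coordinates in which $v$ is the last unit vector. Let the integer $c\ge4$ bound the $\ell^\infty$ operator norms of all the maps.

Take optimal combs $S,S'$ for $M,M'$. Any $r_0$ consecutive integers contain $r=\lceil r_0/2\rceil$ consecutive integers beginning at a multiple of $r$. After discarding at most half of $S$, we may therefore assume that $r$ divides the last coordinate of every point of $P$. Do the same for $S'$, with data $P',r'$.

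Write $x\in S$ as $x^-+rx^+$ with $x^-\in\{0,\dots,r-1\}^d$, and similarly write $y\in S'$ as $y^-+r'y^+$. For a large integer $R$, put

$$J(x,y)=x^-+cr\,y^-+Rx^++R^2y^+,$$

$$S''=J(P\times P')+\{0,\dots,crr'-1\}v=J(S\times S')+\{0,r,\dots,(c-1)r\}v.$$

Two values of $\psi x^-$ differ by less than $cr$ in each coordinate. Thus $\psi J(x,y)$ determines the images under $\psi$ of all four parts, and hence determines $\psi x$ and $\psi y$. So $S''$ is a comb of size $c|S||S'|\ge F(M)F(M')$.

Let $\phi$ be any of the $n+1$ maps. The vector $\phi x^-$ has norm less than $cr$ and is congruent to $\phi x$ modulo $r$. Thus $\phi x$ determines $(\phi x^-,\phi x^+)$ up to $O(1)$ choices. The same holds for $y$, so $|\phi S''|\le C|\phi S||\phi S'|$. ∎

The function $t\mapsto F(t/C)$ is nondecreasing and supermultiplicative for $t\ge C$. Fekete's lemma gives

$$\sigma:=\lim_{M\to\infty}\frac{\log F(M)}{\log M}=\sup_{M\ge1}\frac{\log F(M)}{\log(CM)}\in[1,2].\tag{3.1}$$

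Enumerating all combs exhibits $\sigma$ as the supremum of a computable sequence of rationals.

To turn a comb into a schedule, we use the familiar device of covering by random translates.

> **Algorithm 1: A legal schedule from a comb**
>
> Input: a comb $S=P+\{0,\dots,r-1\}v$ with all images of size at most $M/(n+1)$.
>
> 1. Split $\mathbb Z^d=U\oplus V\oplus\mathbb Zv$ with $V\oplus\mathbb Zv=\ker\psi$.
> 2. Select each $u\in U$ independently with probability $\min(1,\log|S|/|P|)$.
> 3. Assign each entry of $Z$ that lies in $\psi(u+P)$ for a selected $u$ to one such $u$.
> 4. For each selected $u$, run through $w\in V\oplus r\mathbb Zv$ in lexicographic order. Execute, in lexicographic order, those iterations in $u+w+S$ whose entry of $Z$ is assigned to $u$.
> 5. Execute the remaining iterations in lexicographic order.

**Theorem 7.** The number $\sigma$ in (3.1) is the exponent of the nest.

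*Proof.* Algorithm 1 is legal. The entry $\psi(u+p)$, if assigned to $u$, receives its updates $u+p+w+jv$ ordered first by $w$ and then by $j$. By the choice of $v$, this is their lexicographic order.

The expected number of selected tiles meeting the iteration space is at most $(1+o(1))N^d\log|S|/|S|$. Each costs at most $2M$ words. An entry of $Z$ lies in $\psi(u+P)$ for exactly $|P|$ values of $u$, so it is unassigned with probability at most $1/|S|$. Step 5 therefore has expected cost $O(N^d/|S|)$. Taking $|S|=F(M/(n+1))$ gives the upper bound.

For the lower bound, follow [HK] and cut a legal schedule costing $Q$ into at most $Q/M+1$ segments of at most $M$ transfers. Each segment touches at most $2M$ entries. Let $E$ be the set of iterations $x$ in one segment for which $x+2Mv$ is also in the iteration space. Over all segments, this omits $O(MN^{d-1})$ iterations.

Suppose $x$ precedes $x'$, both lie in $E$, and $x'-x\in\ker\psi\setminus\mathbb Zv$. Legality forces $x,x+v,\dots,x+2Mv$ into the segment. These iterations touch $2M+1$ entries of one input, which is impossible.

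Every fiber of $\psi$ in $E$ is therefore a run of consecutive points in direction $v$, of length at most $2M$. Among runs with length in $[2^j,2^{j+1})$, the first $2^j$ points of each form a comb. Hence $|E|\le2\log_2(4M)F(2M)$. Summing over the segments gives the lower bound. ∎

**Proposition 8.** If $\psi,\phi_1,\dots,\phi_n$ have sum-difference exponent $\alpha$, then the ordered nest

$$\text{for }(x_0,x,k):\quad Z[\psi x]\leftarrow f\big(Z[\psi x],W[x_0,x],A_1[\phi_1x,k],\dots,A_n[\phi_nx,k]\big),$$

with two extra scalar indices $x_0,k$, has $s_{\rm HBL}=2$ and $\sigma=2-1/\alpha$.

*Proof.* The subscripts of $W$ and $A_1$ determine the iteration. An $M\times M$ square in the $(x_0,k)$ plane has all images of size at most $M$. So $s_{\rm HBL}=2$.

Here $v$ is the $k$ direction. Consider a comb counted by $F(M)$. Its base projects injectively to a transversal $P$ in the $x$ coordinates, with $|P|\le M$ and $r|\phi_iP|\le M$ for all $i$. Thus

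$$r|P|\le M|P|^{1-1/\alpha}\le M^{2-1/\alpha}.$$

This settles the case $\alpha=1$. Otherwise let $1\le\alpha'<\alpha$ and choose a transversal with $|P_0|>\max_i|\phi_iP_0|^{\alpha'}$. Let $P$ be its largest Cartesian power of size at most $M$, embedded by (F1) and placed at $x_0=k=0$. With $r=\lfloor M^{1-1/\alpha'}\rfloor$ we get $F(M)=\Omega(M^{2-1/\alpha'})$. ∎

## 4 From Ring Presentations to Linear Maps

We now build maps whose nearly extremal transversals behave like modules over a given ring.

### 4.1 Test Maps

A *presentation* consists of finitely many noncommuting generators, one of them called $z$, and finitely many integer polynomials in them, called *relators*. Let $\mathcal W$ be the set of all words up to a fixed positive length that bounds the degrees of the relators. It includes the empty word $\varnothing$.

**Definition 9 (Test Maps).** On pairs $(x,y)\in\mathbb Z^{\mathcal W}\times\mathbb Z^{\mathcal W}$, put

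$$\psi=(x_\varnothing,y_\varnothing),\qquad\phi_*=(x_\varnothing,y_z).$$

The *test maps* are $x$, $y$, $x+y$, and the following.

- (T1) $x_\varnothing+y_a$, for each generator $a$.
- (T2) $(x_\varnothing+y_w,\ x_a+y_{aw})$, for each generator $a$ and word $w$ with $aw\in\mathcal W$.
- (T3) $(x_\varnothing,\ \sum_wr_wy_w)$, for each relator $\sum_wr_ww$.

For a transversal $P$, let $M$ be the largest size of its image under a test map, and put

$$h=\tfrac12\log|P|,\qquad\Delta=1+\log M-h.$$

Since $|P|\le M^2$, we have $\Delta\ge1$. Fix $P$ for the rest of this section. Implied constants depend only on $|\mathcal W|$ and the number of relators. They depend neither on $P$ nor on the coefficients of the relators.

*Few* means at most $e^{O(\Delta)}$, and $\lesssim$ hides a factor of that size. We write $X\preceq Y$ if few translates of $Y$ cover $X$. This relation is transitive and is preserved by sums and linear maps. For $X\subset\mathbb Z^{\mathcal W}$, let $X_w$ be its projection to coordinate $w$.

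**Lemma 10 (Approximate Graph Lemma).** There is a finite symmetric set $\Gamma\subset\mathbb Z^{\mathcal W}$ containing $0$ such that, with $D=\Gamma_\varnothing$:

1. $2\Gamma\preceq\Gamma$, and both $\log|\Gamma|$ and $\log|D|$ equal $h+O(\Delta)$.
2. $L'\Gamma\preceq L\Gamma$ for each test map $Lx+L'y$ in (T1)–(T3).
3. $\log|\phi_*P|\ge h+\log|\Gamma_z|-O(\Delta)$.

*Proof.* Regard $P$ as a bipartite graph with at most $M$ vertices on each side and $|P|\gtrsim M^2$ edges. Deleting left vertices of degree less than $|P|/(2M)$ keeps at least half the edges. By (F2), there is a set $X$ of remaining left vertices with $|X|\gtrsim M$ and $|3X-2X|\lesssim M$. Put $\Gamma=X-X$. Then $|\Gamma|\lesssim M$, and (F3) gives $2\Gamma\preceq\Gamma$.

There are $\gtrsim M^2$ edges at $X$. So there is a set $Y$ of $\gtrsim M$ right vertices $y$, each with a neighborhood $X(y)\subset X$ of size $\gtrsim M$. As $P$ is a transversal, $x\mapsto x_\varnothing$ is injective on each $X(y)$. Hence $|D|\gtrsim M$, which completes part 1.

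Let $\phi=Lx+L'y$ be $x+y$ or one of (T1)–(T3). In each case $Lx$ determines $x_\varnothing$. The sets $LX(y)+L'y$ for $y\in Y$ therefore have size $\gtrsim M$, and they lie in $\phi P$. A maximal disjoint subfamily has few members and meets all of these sets. Consequently

$$L'Y\preceq L\Gamma.$$

The case $\phi=x+y$ gives $Y\preceq\Gamma$, so $|\Gamma+Y|\lesssim|Y|$. By (F3), $\Gamma\preceq Y-Y$. Thus

$$L'\Gamma\preceq L'Y-L'Y\preceq L(2\Gamma)\preceq L\Gamma,$$

which is part 2.

Some fiber of $y\mapsto y_z$ in $Y$ has at least $|Y|/|Y_z|$ points. Its translates by elements of $\Gamma$ with distinct $z$ coordinates are disjoint subsets of $\Gamma+Y$. So $|\Gamma_z|\lesssim|Y_z|$. Finally, $|\phi_*P|\ge|Y_z|\min_{y\in Y}|X(y)|$, which gives part 3. ∎

By part 1, $s\Gamma$ is covered by $e^{O(s\Delta)}$ translates of $\Gamma$. Translating a fiber as in the last paragraph shows that

$$\text{each fiber of }\gamma\mapsto\gamma_\varnothing\text{ in }s\Gamma\text{ has at most }|(s+1)\Gamma|/|D|\le e^{O(s\Delta)}\text{ points.}\tag{4.1}$$

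By part 2 for (T1), there is a set $E\ni0$ with few elements such that $B=D+E$ contains $\Gamma_a$ for every generator $a$. For each $\xi\in B$, choose $\tau(\xi)\in\Gamma$ with $\xi-\tau_\varnothing(\xi)\in E$.

Let the generator $a$ act on $B$ by $a(\xi)=\tau_a(\xi)$. Words act by composition, with the empty word acting as the identity. A polynomial defines a function $B\to\mathbb Z$ by taking the corresponding linear combination of words.

**Lemma 11 (Action Lemma).**

1. Each relator takes few values on $B$.
2. Fix integers $c_j$ with $\sum|c_j|=s$. If the $\xi_j\in B$ vary with $\sum c_j\xi_j$ fixed, then $\sum c_j\tau(\xi_j)$ takes at most $e^{O(s\Delta)}$ values.

*Proof.* Write $\approx$ between functions of $\xi\in B$ whose difference takes few values. We claim that $w(\xi)\approx\tau_w(\xi)$ for $w\in\mathcal W$. This holds for the empty word.

Assume it for $w$, and let $aw\in\mathcal W$. Lemma 10(2) for (T2) supplies $\gamma(\xi)\in\Gamma$ with $\gamma_\varnothing(\xi)\approx\tau_w(\xi)$ and $\gamma_a(\xi)\approx\tau_{aw}(\xi)$. The vector $\tau(w(\xi))-\gamma(\xi)$ lies in $2\Gamma$, and its $\varnothing$ coordinate takes few values. By (4.1), the whole vector takes few values. Its $a$ coordinate proves the claim for $aw$.

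Lemma 10(2) for (T3) shows that $\sum r_w\gamma_w$ takes few values on $\Gamma$. Together with the claim, this proves part 1.

In part 2, the sum lies in $s\Gamma$ and its $\varnothing$ coordinate takes at most $|E|^s$ values. Apply (4.1). ∎

### 4.2 Derivations

An *expression* is an integer combination of monomials $wv$, where $w$ is any word and $v$ is a variable. Its *size* is the sum of the absolute values of its coefficients. We identify an equation with the difference of its two sides.

**Definition 12 (Derivation).** A *derivation* is a list of expressions, each of which is one of the following:

- a hypothesis;
- a relator times a monomial;
- a generator times an earlier line;
- a rational linear combination of earlier lines;
- $v'-\eta$, where $v'$ is a new variable that *names* an expression $\eta$ in the earlier variables.

Its *cost* is the total size of its lines.

If the variables are interpreted as functions from a set $\Omega$ to $B$, every expression becomes an integer-valued function on $\Omega$. We will read an equation as saying that this function is constant.

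**Lemma 13 (Simulation Lemma).** Suppose the hypotheses of a derivation of cost $s$ are constant on a finite nonempty set $\Omega$. Then there is a subset $\Omega'$ with $|\Omega'|\ge e^{-O(s\Delta)}|\Omega|$, and an interpretation of the new variables on it, for which every line is constant.

*Proof.* Treat the lines in order. A relator times a monomial takes few values, by Lemma 11(1). A generator times a constant line of size $s'$ takes $e^{O(s'\Delta)}$ values, by Lemma 11(2). In both cases, pass to a largest fiber. A linear combination of constant lines is already constant.

An expression $\eta$ of size $s'$ takes values in a sum of $s'$ copies of $\pm B$. This sum is covered by $e^{O(s'\Delta)}$ translates of $D$. Pass to the most popular translate $D+c$, and interpret the new variable as $\eta-c\in B$. The losses multiply to $e^{O(s\Delta)}$. ∎

For a polynomial $p$, let $\operatorname{null}(p)$ be the logarithm of the size of its largest fiber in $B$. This plays the role of the dimension of its kernel. We have $\operatorname{null}(p)\ge0$ and $\operatorname{null}(0)\ge h-O(\Delta)$.

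**Corollary 14.**

1. Suppose a derivation of cost $s$ has hypotheses $p_jv_j=0$ for distinct variables $v_1,\dots,v_c$. Suppose it yields $p_j'v_j'=0$ for variables $v_1',\dots,v_c'$, together with equations expressing each $v_j$ in terms of these variables. Then
$$\sum_j\operatorname{null}(p_j)\le\sum_j\operatorname{null}(p_j')+O(s\Delta).$$
2. Suppose $z=1-z'p$ is a relation, where $z'$ is a generator and $p$ has size $O(1)$. Then
$$\log|\phi_*P|\ge h+\operatorname{null}(p)-O(\Delta).$$

*Proof.* For part 1, let $\Omega$ be the product of largest fibers of the $p_j$, and let the $v_j$ be its coordinates. On $\Omega'$, the tuple $(v_j')$ determines $(v_j)$. It therefore maps $\Omega'$ injectively into a product of fibers of the $p_j'$.

For part 2, derive $zv=v$ from $pv=0$. The function $\tau_z(\xi)-\xi$ is then constant on at least $e^{\operatorname{null}(p)-O(\Delta)}$ points, so $\Gamma_z$ has at least that many elements. Apply Lemma 10(3). ∎

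## 5 Prescribing the Exponent

### 5.1 Exact Exponents from Linear Error Bounds

**Definition 15.** A presentation *measures* $\omega\ge0$ *with constant* $K$, a positive integer, if both of the following hold.

- (M1) Every transversal satisfies $\log|\phi_*P|\ge(1+\omega)h-K\Delta$.
- (M2) For every $\epsilon>0$ there are $k\ge1$ and rational $k\times k$ matrices for the generators such that every relator has rank at most $\epsilon k$, and $z$ has rank at most $(\omega+\epsilon)k$.

We add coordinates that force most of the weight in the inequality onto the test maps. Any saving in $\phi_*$ from violating the relations then costs more than it gains.

**Proposition 16 (Padding).** Suppose a presentation with $\ell$ test maps measures $\omega$ with constant $K$. For every integer $q>4K\ell$, the number

$$2-\frac2q\cdot\frac{\omega}{1+\omega}\tag{5.1}$$

is a sum-difference exponent.

*Proof.* Consider the following $\ell$ pairs of test maps: $(\phi,y)$ for each $\phi\ne y$, and $(x,x+y)$. Each pair determines $\psi$. For a transversal $P$, put $\epsilon_\phi=\log|\phi P|-h$. Each pair $(\phi,\phi')$ then has $\epsilon_\phi+\epsilon_{\phi'}\ge0$. Let $\delta$ be the total of these $\ell$ sums.

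The three pairs among $x,y,x+y$ show that $|\epsilon_y|\le\delta/2$. Hence every $\epsilon_\phi\le3\delta/2$, and $\Delta\le1+2\delta$.

List $q-1$ pairs, using each at least $4K$ times, and call their members $\phi_1,\dots,\phi_{2q-2}$. By (M1),

$$\sum_i\log|\phi_iP|+\frac{2\log|\phi_*P|}{1+\omega}\ \ge\ (2q-2)h+4K\delta+2h-2K(1+2\delta)\ =\ q\log|P|-2K.\tag{5.2}$$

Adjoin a variable $\zeta\in\mathbb Z^{2q-2}$ with windows $\pi_i$ of length $q$. The new family has output map $(\psi,\zeta)$. Its input maps are the $(\phi_i,\pi_i\zeta)$ and $\phi_*$.

Let $\tilde P$ be a transversal for this family whose input images have size at most $M$. Let $f_i(\eta)$ count the points of its $i$th image with second component $\eta$. Each nonempty slice $P_\zeta$ of $\tilde P$ is a transversal for $\psi$, so (5.2) gives

$$|P_\zeta|\le e^{2K/q}M^{2/(q(1+\omega))}\prod_if_i(\pi_i\zeta)^{1/q}.$$

Summing with (F4) gives $|\tilde P|\le e^{2K/q}M^{\alpha}$, where $\alpha=\frac{2q-2}q+\frac2{q(1+\omega)}$. This equals (5.1). By (F1), the exponent is at most $\alpha$.

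For the reverse inequality, take matrices from (M2). Put $x_w=w\xi$ and $y_w=w\eta$, with $\xi,\eta\in\{1,\dots,R\}^k$. This gives $R^{2k}$ values of $\psi$.

As linear maps of $(\xi,\eta)$, the maps (T3) have rank at most $(1+\epsilon)k$, and the other test maps have rank $k$. For (T2) this holds because the second component is $a$ times the first. The map $\phi_*$ has rank at most $(1+\omega+\epsilon)k$.

Apply (F1), and take the product with a cube of side $\lceil R^{\omega k/q}\rceil$ in $\zeta$. As $R\to\infty$, all input images have size $O(R^{(1+\omega+\epsilon)k})$. The exponent is therefore at least

$$\frac{2+(2q-2)\omega/q}{1+\omega+\epsilon},$$

which tends to (5.1) as $\epsilon\to0$. ∎

### 5.2 A Presentation That Computes Digits

Let $\mu_t=\frac14(\frac34)^{t-1}$ for $t\ge1$. This is a probability distribution.

**Theorem 17 (Digit Theorem).** Let $\beta(q,t)\in\{0,1\}$ be defined for $q\ge2$ and $t\ge1$. Suppose it vanishes for $t<q$, and is computable in time polynomial in $t$ for $t\ge q$. Then there are presentations $\Pi_q$ measuring

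$$\omega_q=\sum_t\beta(q,t)\mu_t^2,$$

with a constant $K$ and a number $\ell$ of test maps that do not depend on $q$.

The construction has three parts.

- One relation gives a generator $g$ eigenspaces of relative dimension $\mu_t$.
- A computation on the $t$th eigenspace finds $\beta(q,t)$, with an error polynomial in $t$.
- A second relation collects the results with a further weight $\mu_t$, which makes the errors summable.

*Proof.* **The tableau.** Take a one-tape Turing machine that starts at cell $0$ and never visits negative cells. Its input consists of two distinguishable marks, at cells $q$ and $t$. It scans to the mark at $t$ and answers $0$ if it has not met the other mark. Otherwise it computes $\beta(q,t)$.

It halts within $T(t)$ steps, where $T$ is a polynomial with nonnegative integer coefficients. It leaves the answer in cell $0$, with the head elsewhere, and its configuration is constant from then on.

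Encode cell contents, including the head state, by integers. Use $0$ for the blank and for the answer $0$, and $1$ for the answer $1$. For $i,j\ge0$, let $c(i,j)$ be the content of cell $i-j$ at time $j$. Put $c(i,j)=0$ if $i<0$ or $j<0$. Then $c(T(t),T(t))=\beta(q,t)$, and for $i,j\ge0$,

$$c(i,j)=\Phi\big(c(i,j-1),\,c(i-1,j-1),\,c(i-2,j-1),\,[i=0],\,[j=0],\,[i=t],\,[i=q]\big).$$

Brackets denote truth values. The rule $\Phi$ has a finite domain and is independent of $q$ and $t$. Interpolate it by a rational polynomial, and fix an order of the factors in each monomial.

**The presentation.** The generators are:

- $g,b,u,z,z'$;
- the entries of $4\times4$ matrices $U,U',V,V'$;
- the entries of $m\times m$ matrices $H_0,H_1,H_2,S_1,S_2,S_1',S_2',C$ and $E_\nu,E_\nu'$ for $1\le\nu\le4$.

Here $m$ is a fixed integer with $m\ge(T(1)+1)^2+\sum_t\mu_t(T(t)+1)^2$. Let $\mathbf e$ be the first unit column of length $m$, and abbreviate

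$$L_1=H_1,\quad L_2=H_2,\quad L_3=H_1-H_0,\quad L_4=H_1-q,\qquad C_l=S_2'(S_1')^lCS_1^lS_2.$$

The relators are the entries of the following equations, with denominators cleared.

- (a) $E_\nu L_\nu=0$ and $E_\nu+E_\nu'L_\nu=1$, for $1\le\nu\le4$.
- (b) $S_1S_2=S_2S_1$. For $\nu=1,2$ and $\lambda=0,1,2$, also $H_\lambda S_\nu=S_\nu(H_\lambda-[\lambda=\nu])$, $\ S_\nu E_\nu=0$ and $S_\nu'S_\nu=1-E_\nu$.
- (c) $C=\Phi(C_0,C_1,C_2,E_1,E_2,E_3,E_4)$.
- (d) $H_0\mathbf e=\mathbf eg$, $\ H_1\mathbf e=H_2\mathbf e=\mathbf eT(g)$ and $b=\mathbf e^{\mathsf T}C\mathbf e$.
- (e) $U'U=1$ and $gU=U\operatorname{diag}(1,g+1,g+1,g+1)$.
- (f) $V'V=1$ and $uV=V\operatorname{diag}(bg,u-1,u-1,u-1)$.
- (g) $z=1-z'(u-1)$.

The number $q$ occurs only as a coefficient. So $\ell$ and all constants from Section 4 are independent of $q$.

**Deriving one digit.** Let $t\ge q$ and write $T=T(t)$. We claim that $bv=\beta(q,t)v$ can be derived from $gv=tv$ at cost polynomial in $t$, uniformly in $q$.

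For $0\le i,j\le T$, name columns of $m$ variables by

$$v_{TT}=\mathbf ev,\qquad v_{T,j-1}=S_2v_{Tj}\ \ (j\ge1),\qquad v_{i-1,j}=S_1v_{ij}\ \ (i\ge1).$$

Read $v_{ij}$ as zero if an index is negative. Derive the following in turn.

1. By (d) at the corner and then (b), the matrices $H_0,H_1,H_2$ multiply $v_{ij}$ by $t,i,j$ respectively.
2. Thus $L_\nu v_{ij}=\theta v_{ij}$ for a known integer $\theta$. By (a), $E_\nu v_{ij}=0$ if $\theta\ne0$, and $E_\nu v_{ij}=v_{ij}$ if $\theta=0$.
3. At every cell, $S_1v_{ij}=v_{i-1,j}$ and $S_2v_{ij}=v_{i,j-1}$. When the lowered index becomes negative, this follows from $S_\nu E_\nu=0$. The other cases not given by naming follow by downward induction on $i$, from
$$S_2v_{ij}=S_2S_1v_{i+1,j}=S_1v_{i+1,j-1}=v_{i,j-1}.$$
By (b), we also get $S_1'v_{i-1,j}=v_{ij}$ for $i\ge1$ and $S_2'v_{i,j-1}=v_{ij}$ for $j\ge1$.
4. By upward induction on $j$, we get $C_lv_{ij}=c(i-l,j-1)v_{ij}$. Then (c) gives $Cv_{ij}=c(i,j)v_{ij}$.

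The last equation of (d) now gives the claim. Each of the $(T+1)^2$ cells needs $O(1)$ lines. Each line has size polynomial in $t$, because $q\le t$.

If $\beta(q,t)=1$, we can thus derive $(bg-t)v=0$ from $(g-t)v=0$. Corollary 14(1), with $v'=v$, gives a constant $\kappa\ge2$ such that

$$\operatorname{null}(bg-t)\ge\beta(q,t)\operatorname{null}(g-t)-O(t^\kappa\Delta).\tag{5.3}$$

When $\beta(q,t)=0$ this is trivial, so it holds for all $t\ge1$.

**Proof of (M1).** Put $d_t=\operatorname{null}(g-t)$ and $n_t=\operatorname{null}(u-t)$.

Let $v$ be a column of four variables, assume $\operatorname{diag}(1,g+1,g+1,g+1)v=tv$, and name $v'=Uv$. From (e) we derive $gv'=tv'$ and $v=U'v'$ at cost $O(t)$. Corollary 14(1) gives

$$4d_t\ge\operatorname{null}(1-t)+3d_{t-1}-O(t\Delta).$$

At $t=1$, the first term on the right is at least $h-O(\Delta)$. Induction gives $d_t\ge\mu_th-O(t^2\Delta)$.

The same argument with (f), followed by (5.3), gives

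$$4n_t\ge\operatorname{null}(bg-t)+3n_{t+1}-O(t\Delta)\ge\beta(q,t)\mu_th+3n_{t+1}-O(t^\kappa\Delta).$$

Iterating from $t=1$ and using $n_t\ge0$, we obtain

$$n_1\ge\sum_t\mu_t\big(\beta(q,t)\mu_th-O(t^\kappa\Delta)\big)=\omega_qh-O(\Delta).$$

Relation (g) and Corollary 14(2) yield (M1), with $K$ independent of $q$.

**Proof of (M2).** Let $k\to\infty$. Take $g$ diagonal, with each entry $t\ge2$ occurring $\lfloor\mu_tk\rfloor$ times and the remaining entries equal to $1$. Its empirical distribution tends to $\mu$ in total variation. Let $b$ be diagonal with the corresponding entries $\beta(q,t)$.

Arrange the standard basis of $(\mathbb Q^k)^m$ into disjoint grids. A basis vector of the first summand with $g$-entry $t$ is the corner $(T(t),T(t))$ of a grid $\{0,\dots,T(t)\}^2$ labelled $t$. The choice of $m$ leaves enough room. Each unused basis vector forms a one-point grid $\{(0,0)\}$ labelled $1$.

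At position $(i,j)$ of a grid labelled $t$, let $H_0,H_1,H_2,C$ act by $t,i,j,c(i,j)$. Let $S_\nu$ lower the $\nu$th coordinate and $S_\nu'$ raise it, giving zero outside the grid. Let $E_\nu$ be the coordinate projection onto $\ker L_\nu$, and let $E_\nu'$ invert the nonzero diagonal entries of $L_\nu$. Then (a)–(d) hold exactly.

Take $u$ diagonal, with empirical distribution tending in total variation to the law of

$$\beta(q,t)\,t-(t'-1),\qquad t,t'\text{ independent with law }\mu.$$

A sample from $\mu$ is $1$ with probability $1/4$, and otherwise is one more than a fresh sample. Hence the two diagonal $4k\times4k$ matrices compared in (e) have the same limiting distribution. The same is true in (f).

Choose permutation matrices $U,V$ matching all but $o(k)$ of their entries, and let $U',V'$ be the inverses. The relators in (e) and (f) then have rank $o(k)$.

Finally, let $z$ be the coordinate projection onto $\ker(u-1)$, and let $z'$ invert the nonzero entries of $u-1$. Then (g) holds, and

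$$\operatorname{rank}(z)/k\to\Pr[\beta(q,t)\,t=t']=\omega_q.\qquad∎$$

### 5.3 Reaching the Whole Range

Proposition 16 produces exponents slightly below $2$. Two operations with rational parameters move them to the required position.

**Lemma 18 (Adjustment Lemma).** Let $\alpha$ be a sum-difference exponent.

1. So is $\alpha+a$, for every rational $a\ge1$.
2. So is the number $\alpha'$ defined by $1-1/\alpha'=\theta(1-1/\alpha)$, for every rational $\theta\in(0,1]$.

*Proof.* For part 1, write $a=m/q$ and adjoin $\zeta\in\mathbb Z^m$ with windows of length $q$. Use the output map $(\psi x,\zeta)$, and use the $\phi_ix$ and the $\pi_j\zeta$ as separate input maps. If all input images have size at most $M$, then $\psi x$ takes at most $M^\alpha$ values. By (F4), $\zeta$ takes at most $M^a$ values. Products of cubes with large, nearly extremal transversals show that the bound is sharp.

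For part 2, write $\theta=s/r$ and $\rho=1-1/\alpha$. On $(\mathbb Z^d)^r$, use the output map $(\psi x_1,\dots,\psi x_r)$. For each $s$-element set $J\subset\{1,\dots,r\}$ and each $i$, use the input map

$$\phi_{J,i}=\big((\phi_ix_j)_{j\in J},\ (\psi x_j)_{j\notin J}\big).$$

Let $P$ be a transversal whose input images have size at most $M$, and let $x$ be uniform on $P$. By Han's inequality, the entropy of $(\psi x_j)_{j\notin J}$, averaged over $J$, is at least $(1-\theta)\log|P|$. Fix a $J$ that attains this bound, and split $P$ into the fibers $P'$ of that map.

The expected logarithm of the size of the fiber containing $x$ is at most $\theta\log|P|$. By Jensen's inequality, and then (F1) on each fiber,

$$|P|^{1-\theta\rho}\le\sum_{P'}|P'|^{1-\rho}\le\sum_{P'}\max_i|\phi_{J,i}P'|\le nM.$$

The factor $n$ is removed by (F1). The $r$th powers of nearly extremal transversals show that the bound is sharp. ∎

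*Proof of Theorem 4.* First let $\alpha>3$ be polynomial-time computable. For each $q\ge2$ we can compute, in time polynomial in $q$, a rational $a_q$ with

$$0<\eta_q:=a_q-\alpha\le\mu_q^2/q.$$

Put $\omega_q=q\eta_q/(2-q\eta_q)$. Then $0<\omega_q\le\mu_q^2$, and (5.1) with $\omega=\omega_q$ equals $2-\eta_q$.

We expand $\omega_q$ in base $16/9$. The redundancy of this base avoids exact comparisons, as in [DDGV]. Start with $\theta_q=\omega_q/\mu_q^2$. For $t=q,q+1,\dots$, approximate $\theta_t$ within $1/16$ by a fixed deterministic procedure. Set $\beta(q,t)=1$ if the approximation is at least $17/16$, and $\beta(q,t)=0$ otherwise. Then put

$$\theta_{t+1}=\tfrac{16}9\big(\theta_t-\beta(q,t)\big).$$

The digit $1$ is chosen only if $\theta_t\ge1$, and the digit $0$ only if $\theta_t\le9/8$. So $\theta_t$ stays in $[0,2]$, and $\omega_q=\sum_{t\ge q}\beta(q,t)\mu_t^2$.

Computing the digits up to $t\ge q$ needs $\alpha$ only to precision $2^{-O(t)}$, so it takes time polynomial in $t$. Put $\beta(q,t)=0$ for $t<q$.

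Theorem 17 now gives $K$ and $\ell$ independent of $q$, and we choose $q>4K\ell$. By Proposition 16, $2-\eta_q$ is a sum-difference exponent. By Lemma 18(1), so is

$$(2-\eta_q)+(a_q-2)=\alpha.$$

If $1<\alpha\le3$, choose a rational $\theta\in(0,1)$ with $(1-1/\alpha)/\theta\in(2/3,1)$. This number is $1-1/\alpha_0$ for a polynomial-time computable $\alpha_0>3$, and Lemma 18(2) applies to $\alpha_0$. For $\alpha=1$, take the single input map $\phi_1=\psi$. ∎

*Proof of Theorem 2.* Part 1 was proved in Section 3. For part 2 with $\sigma<2$, apply Theorem 4 to $\alpha=1/(2-\sigma)$, and then Proposition 8. For $\sigma=2$, use the two-loop nest $Z[i]\leftarrow f(Z[i],A[j])$. ∎

## References

- [Aus] T. Austin. Rational group ring elements with kernels having irrational dimension. *Proc. London Math. Soc.* 107 (2013).
- [BDHS] G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Graph expansion and communication costs of fast matrix multiplication. *J. ACM* 59 (2012).
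- [Bou] J. Bourgain. On the dimension of Kakeya sets and related maximal inequalities. *Geom. Funct. Anal.* 9 (1999).
- [CDKSY13] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.
- [CDKSY15] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. On Hölder-Brascamp-Lieb inequalities for torsion-free discrete Abelian groups. arXiv:1510.04190.
- [DDGV] I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inform. Theory* 52 (2006).
- [DR] J. Demmel, A. Rusciano. Parallelepipeds obtaining HBL lower bounds. arXiv:1611.05944.
- [EILR] L. Eyraud-Dubois, G. Iooss, J. Langou, F. Rastello. Tightening I/O lower bounds through the hourglass dependency pattern. arXiv:2404.16443.
- [Far] A. Farnamfar. A new record for the Katz-Tao sum-difference exponent. arXiv:2611.19594.
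- [Fin] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992).
- [Gra] Ł. Grabowski. On Turing dynamical systems and the Atiyah problem. *Invent. Math.* 198 (2014).
- [GR] B. Green, I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. arXiv:1712.02108.
- [HK] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC* (1981).
- [HM] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171 (2010).
- [Ko] K.-I. Ko. *Complexity Theory of Real Functions*. Birkhäuser, 1991.
- [KT] N. H. Katz, T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6 (1999).
- [KY] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.
- [Lem] M. Lemm. New counterexamples for sums-differences. *Proc. Amer. Math. Soc.* 143 (2015).
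- [OLPSR] A. Olivry, J. Langou, L.-N. Pouchet, P. Sadayappan, F. Rastello. Automated derivation of parametric data movement lower bounds for affine programs. arXiv:1911.06664.
- [RC] A proof of Tao's conjecture on sum-difference exponents and rational complexity. arXiv:2612.38451.
- [SBR] M. Sapir, J.-C. Birget, E. Rips. Isoperimetric and isodiametric functions of groups. *Ann. of Math.* 156 (2002).
- [Tao] T. Tao. Sum-difference exponents for boundedly many slopes, and rational complexity. arXiv:2511.15135.
- [TV] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## Appendix A: Examples

### A.1 An Irrational Exponent Without a Machine

Take generators $g,z,z'$ and the entries of $3\times3$ matrices $U,U'$, with relations

$$U'U=1,\qquad gU=U\operatorname{diag}(0,g+1,g-1),\qquad z=1-z'g.$$

For $t\in\mathbb Z$, put $d_t=\operatorname{null}(g-t)$. Corollary 14(1) gives

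$$3d_t\ge[t=0]\,h+d_{t-1}+d_{t+1}-O\big((1+|t|)\Delta\big).$$

Iterate from $t=0$. The errors at depth $j$ total $O((2/3)^j(1+j)\Delta)$, so $d_0\ge\omega h-O(\Delta)$, where

$$\omega=\frac13\sum_{j\ge0}\binom{2j}{j}9^{-j}=\frac1{\sqrt5}.$$

Corollary 14(2) then gives (M1).

For (M2), consider a simple random walk from $0$ that stops with probability $1/3$ before each step. Let the diagonal of $g$ approximate the law of its endpoint, which has mass $\omega$ at $0$. Choose $U,U',z,z'$ as in the proof of Theorem 17, with $z$ projecting onto $\ker g$.

By Proposition 16, the number $2-\frac{\sqrt5-1}{2q}$ is a sum-difference exponent for every sufficiently large integer $q$.

### A.2 A Small Nest Whose Exponent Is Not Known

The nests of Theorem 2 are very large. By contrast, consider

$$\text{for }(i,j,k):\quad Z[i-j]\leftarrow Z[i-j]+A[i,k]\,B[j,k]\,C[i+j,k],$$

with the order of the additions to each entry fixed. The comb calculation in Proposition 8 gives $\sigma=2-1/\alpha$, where $\alpha$ is the three-slope exponent of Katz and Tao. The bounds of [Lem] and [KT] give $1.437<\sigma<1.455$, whereas $s_{\rm HBL}=2$. Our method does not determine this value.
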